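# Spectral representation in reproducing kernel Hilbert space families: non-trapping ensembles and stationary kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the family of reproducing kernel Hilbert spaces (RKHS) obtained by transporting a kernel along a flow. A theorem of Dufée, Hug, Mémin and Tissot asserts that the Koopman generator is diagonal in an orthonormal basis of each of these spaces. That statement fails in general, and we prove a corrected form for a wider class of flows. For every smooth flow, every compact domain containing no complete orbit and every Sobolev kernel, each space of the family has a Riesz basis of exact eigenfunctions, with imaginary eigenvalues independent of time. The basis can be taken orthonormal if and only if the kernel is stationary along the flow, which an equivalent kernel always achieves. No invariant measure is needed. For Anosov or volume contracting flows and kernels of sufficiently high order, the condition on the domain is also necessary.

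## 1. Introduction

Ensemble forecasting and data assimilation combine trajectories of a nonlinear system by linear operations. The cleanest justification for this is a basis of Koopman eigenfunctions, in which an observable is forecast by changing the phases of its coefficients. Chaotic systems have no such basis on their whole phase space, since a weakly mixing flow has only constant eigenfunctions.

Kernel methods address this difficulty in several ways. The generator can be approximated by diagonalizable operators on a RKHS [2], or represented through a dilation to a larger space [3]. Spectra of Koopman operators on a RKHS can be computed by convergent algorithms [4], and boundedness, compactness and self-adjointness have been characterized [5]. Unitarity corresponds to invariance of the kernel [4, 6], which is very restrictive when imposed on the whole phase space.

Another approach uses eigenfunctions on a non-invariant region [7]. Korda and Mezić [8, Theorem 2] proved that they span a dense subspace of the continuous functions on a non-recurrent flow tube. Bevanda et al. [9] built universal kernels from them. These are density results, which give neither convergent expansions nor control of the coefficients. Bases are known on an interval, where the eigenfunctions are exponentials. They come from Krein's theory of positive definite functions [10], as developed in [11, 12], and from Russell's work on Sobolev spaces [13].

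Dufée, Hug, Mémin and Tissot [1] introduced the RKHS family carried by an ensemble of trajectories. Their Theorem 1 asserts an orthonormal basis of exact eigenfunctions for any $C^{(1,1)}$ kernel with infinite dimensional RKHS. It assumes a measure preserving flow on a compact manifold, covered by the forward images of the ensemble. Remark 1 below gives a counterexample.

In this work we obtain their conclusion, after an equivalent change of norm, for Sobolev kernels on every non-trapping ensemble of every smooth flow. We also determine when no change of norm is needed. The ensemble need not be a flow tube, and it may carry almost all of an ergodic measure. To our knowledge, no basis of exact eigenfunctions was previously known in this generality.

The proof requires a self-adjoint extension with pure point spectrum of a symmetric operator whose deficiency indices may be infinite. Brasche, Neidhardt and Weidmann [14] constructed point spectrum inside a spectral gap, whereas we need it on the whole line. Malamud and Neidhardt [15] showed that compact changes of the resolvent cannot achieve this in general. We therefore first make a small non-compact perturbation, after which the spectrum has measure zero, and then apply spectral averaging.

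Sections 2 and 3 fix the setting. Section 4 states and proves the main results, using a perturbation theorem proved in Appendix A. Section 5 applies them to forecasting.

## 2. Reproducing kernels and Riesz bases

Inner products are linear in the first argument. If $k$ is a continuous positive semidefinite kernel on a compact metric space $E$, then $x\mapsto k(\cdot,x)$ is continuous, and the RKHS is separable and embeds continuously in $C(E)$.

We write $k\le \tilde k$ when $\tilde k-k$ is positive semidefinite. Two kernels are *equivalent* if
$$ak\le\tilde k\le bk\tag{1}$$
for some $0<a\le b$. By Aronszajn's inclusion theorem [16], this means that they have the same RKHS as a set and that $a\|f\|_{\tilde k}^2\le\|f\|_k^2\le b\|f\|_{\tilde k}^2$. A kernel equivalent to a continuous kernel is continuous.

A complete sequence $(\psi_\ell)$ is a *Riesz basis with bounds $a,b$* if, for all finitely supported $(c_\ell)$,
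$$a\sum|c_\ell|^2\le\Big\|\sum c_\ell\psi_\ell\Big\|_k^2\le b\sum|c_\ell|^2 .$$
Such a basis is orthonormal for the kernel
$$\tilde k(x,y)=\sum_\ell\psi_\ell(x)\overline{\psi_\ell(y)},\tag{2}$$
which satisfies (1). Conversely, if (1) holds, any orthonormal basis for $\tilde k$ is a Riesz basis for $k$ with bounds $a,b$.

### Sobolev kernels

Let $\Omega$ be $\mathbb R^d$ or a closed Riemannian manifold of dimension $d$. Let $E\subset\Omega$ be compact and $s>d/2$. A kernel on $E$ is a *Sobolev kernel of order $s$* if its RKHS is the set of restrictions to $E$ of functions in $H^s(\Omega)$. By the closed graph theorem, its norm is equivalent to the quotient norm. Matérn kernels are the standard examples [17].

## 3. Flows and the RKHS family

Let $\Phi$ be a jointly continuous flow on a metric space $\Omega$. As in [1], an *ensemble* is a nonempty compact set $\Omega_0\subset\Omega$ that is the closure of its interior. Given a continuous kernel $k_0$ on $\Omega_0$, set
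$$\Omega_t=\Phi_t(\Omega_0),\qquad k_t(\Phi_tx,\Phi_ty)=k_0(x,y).$$
The spaces $\mathcal H_t$ of the kernels $k_t$ form the RKHS family $\mathcal W=(\mathcal H_t)_{t\ge0}$.

A *segment* of a set $C$ is a pair $(x,r)$, with $r>0$, such that $\Phi_\tau x\in C$ for $0\le \tau\le r$. For $f,g\in C(\Omega_t)$ we write $A_tf=g$ if, on every segment of $\Omega_t$,
$$f(\Phi_rx)-f(x)=\int_0^r g(\Phi_\tau x)\,d\tau .$$
This determines $g$, because the interior of $\Omega_t$ is dense. The equation $A_t\psi=i\omega\psi$ says that $\psi(\Phi_rx)=e^{i\omega r}\psi(x)$ on every segment.

For differentiable data, $A_tf$ is the derivative of $f$ along the vector field. Its class in $L^2(\Omega_t,\nu)$ is the element $A_{U,t}f$ of [1]. Our pointwise identities therefore imply those of [1] for any finite measure $\nu$, and are equivalent to them when $\nu$ has full support.

**Definition 1 (Spectral representation).** A spectral representation of $\mathcal W$ with bounds $a,b$ consists of real frequencies $\omega_\ell$ and, for each $t\geq 0$, a Riesz basis $(\psi^t_\ell)$ of $\mathcal H_t$ with bounds $a,b$, such that
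$$A_t\psi_\ell^t=i\omega_\ell\,\psi_\ell^t,\qquad \psi^t_\ell(\Phi_tx)=e^{i\omega_\ell t}\psi^0_\ell(x)\quad(x\in\Omega_0).\tag{3}$$
It is *orthonormal* if $a=b=1$.

The conclusion of [1, Theorem 1] is that an orthonormal spectral representation exists.

**Remark 1 (A counterexample).** Take the unit speed rotation of $\mathbb R/2\pi\mathbb Z$ with Lebesgue measure, the arc $\Omega_0=[0,1]$, and $k_0(x,y)=e^{-(x-y)^2}$. The hypotheses listed in [1, Theorem 1] hold. Every $\psi\in\mathcal H_0$ is the restriction of a real analytic function on $\mathbb R$ that tends to zero at $\pm\infty$. If $\psi'=\lambda\psi$ almost everywhere on $[0,1]$, this function is $ce^{\lambda x}$, so $c=0$. Thus $\mathcal H_0$ contains no eigenfunction.

The proof in [1] uses a standing assumption that each point equals $\Phi_tx_0$ for a unique pair $t\ge0$, $x_0\in\Omega_0$. This assumption cannot hold: writing $\Phi_{-1}x_0=\Phi_ty_0$ gives $x_0=\Phi_0x_0=\Phi_{t+1}y_0$.

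**Definition 2 (Trapping).** A set is *non-trapping* if it contains no complete orbit. The *trapped set* of $\Omega_0$ is the compact invariant set $\Lambda=\bigcap_{t\in\mathbb R}\Phi_t(\Omega_0)$.

Orbits may return to a non-trapping set infinitely often. For a minimal flow on a compact space, every ensemble other than $\Omega$ is non-trapping and satisfies the covering hypothesis of [1].

**Definition 3 (Stationary kernel).** A kernel $k$ on $\Omega_0$ is *stationary* if $k(\Phi_rx,\Phi_ry)=k(x,y)$ whenever $(x,r)$ and $(y,r)$ are segments of $\Omega_0$.

**Definition 4 (Localizable kernel).** The continuous kernel $k_0$ is *localizable* if $\mathcal H_0$ is the set of restrictions to $\Omega_0$ of a RKHS $\mathcal H$ on $\Omega$ with the following properties.

- **(L1)** For each compact $C\subset\Omega_0$ and open $O\supset C$, there is a function $\chi$ with $\chi\mathcal H\subset\mathcal H$ that equals $1$ near $C$ and vanishes outside $O$.
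- **(L2)** The Koopman operators $U_tf=f\circ\Phi_t$ form a strongly continuous group of bounded operators on $\mathcal H$.

In (L2) we allow $\Phi$ to be replaced by a flow with the same orbit segments in $\Omega_0$. This changes neither $A_0$, nor $\Lambda$, nor the stationary kernels. Multiplication by $\chi$ and restriction to $\Omega_0$ are bounded, by the closed graph theorem.

Localizability is preserved under equivalence of kernels. *Every Sobolev kernel is localizable for every smooth flow.* Indeed, smooth compactly supported functions multiply $H^s$, and the flow of a smooth compactly supported vector field acts on $H^s$ as a strongly continuous group. In $\mathbb R^d$, one first cuts the vector field off outside a neighborhood of $\Omega_0$.

## 4. The Koopman generator in the RKHS family

**Theorem 1 (Spectral representation of the RKHS family).** *Let $\Phi$ be a continuous flow on a metric space, $\Omega_0$ an ensemble with trapped set $\Lambda$, and $k_0$ a localizable kernel.*

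1. *If $\Omega_0$ is non-trapping, then $\mathcal W$ has a spectral representation. Its frequencies can be chosen outside any given set of Lebesgue measure zero.*
2. *Assume only that the closure of $\Omega_0\setminus\Lambda$ is non-trapping. Then $\mathcal W$ has a spectral representation with bounds $a,b$ if and only if some stationary kernel satisfies $ak_0\le\tilde k\le bk_0$. In particular, it has an orthonormal one if and only if $k_0$ is stationary.*

By (2), part 1 gives the full conclusion of [1, Theorem 1] for a kernel equivalent to $k_0$, hence on the same function spaces. It uses no invariant measure, compactness of $\Omega$, covering hypothesis or differentiability. It is compatible with mixing because the functions $\psi^t_\ell$ need not agree where different sets $\Omega_t$ overlap.

Localizability cannot simply be dropped: in Remark 1 the kernel is stationary and the ensemble is non-trapping. The trapping condition is sharp for the usual chaotic and dissipative models. Call an orbit of a smooth flow *neutral* if it is relatively compact and $\sup_{t\in\mathbb R}\|D\Phi_t(x)\|<\infty$ at its points $x$. Anosov flows have no neutral orbit. Neither do vector fields of negative divergence, since $\det D\Phi_t(x)\to\infty$ as $t\to-\infty$ along a relatively compact orbit.

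**Theorem 2 (Classification without neutral orbits).** *Let $\Phi$ be a smooth flow on $\mathbb R^d$ or on a closed $d$-manifold, with no neutral orbit. Let $\Omega_0$ be any ensemble and $k_0$ any Sobolev kernel of order $s>d/2+2$. Then:*

1. *$\mathcal W$ has a spectral representation if and only if $\Omega_0$ is non-trapping.*
2. *$\mathcal W$ has an orthonormal spectral representation if and only if $k_0$ is stationary.*

### 4.1. Proof of the spectral theorem

#### 4.1.1. Reduction to the initial time

**Lemma 1 (Transport of a basis).** *A Riesz basis $(\psi_\ell)$ of $\mathcal H_0$ with $A_0\psi_\ell=i\omega_\ell\psi_\ell$, $\omega_\ell\in\mathbb R$, extends to a spectral representation with the same bounds. Its kernel (2) is stationary.*

*Proof.* The map $f\mapsto f\circ\Phi_{-t}$ is unitary from $\mathcal H_0$ onto $\mathcal H_t$, and $\Phi_t$ maps the segments of $\Omega_0$ onto those of $\Omega_t$. Hence $\psi_\ell^t=e^{i\omega_\ell t}\psi_\ell\circ\Phi_{-t}$ satisfies Definition 1. Each term of (2) is stationary because $|e^{i\omega_\ell r}|=1$. ∎

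#### 4.1.2. Truncated Koopman operators

The next lemma cuts $U_t$ off in time without changing it along segments. For a vector field on a compact set, the link between non-trapping and solvability of the transport equation is due to Duistermaat and Hörmander [18, §6.4].

**Lemma 2 (Truncation).** *Let $\mathcal H$ satisfy (L1) and (L2), and let $C\subset\Omega_0$ be nonempty, compact and non-trapping. There are $\delta,T>0$ and a uniformly bounded, piecewise strongly continuous family $(W_t)_{t\in\mathbb R}$ of operators on $\mathcal H$ such that:*

- **(a)** *$(W_tf)(x)=f(\Phi_tx)$ if $x\in C$ and either $0\le t\le\delta$ or $(x,t)$ is a segment of $C$;*
- **(b)** *$(W_tf)(\Phi_rx)=(W_{t+r}f)(x)$ for all $t\in\mathbb R$ and all segments $(x,r)$ of $C$;*
- **(c)** *$(W_tf)(x)=0$ if $|t|\ge T$ or if $f(\Phi_tx)=0$.*

*Proof.* We claim that some integer $n$ has the following property: for every $0<\delta\le1/n$ and $x\in\Omega$, there is an integer $j$ with $0\le j\delta\le2n$ and $\operatorname{dist}(\Phi_{j\delta}x,C)>1/n$.

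Otherwise, choose a violating pair $(\delta_n,x_n)$ for each $n$, and put $y_n=\Phi_{\delta_n\lfloor n/\delta_n\rfloor}x_n$. Since $\operatorname{dist}(y_n,C)\le 1/n$, a subsequence converges to some $y\in C$. For $\tau\in\mathbb R$, let $\tau_n=\delta_n\lfloor \tau/\delta_n\rfloor$. Then $\tau_n\to \tau$, and $\operatorname{dist}(\Phi_{\tau_n}y_n,C)\le1/n$ for large $n$. So $\Phi_\tau y\in C$ for all $\tau$, a contradiction.

Fix such an $n$. By (L1), take a multiplier $\chi$ that equals $1$ near $C$ and vanishes where $\operatorname{dist}(\cdot,C)\geq1/n$. Choose $\delta\le1/n$ so small that $\chi\circ\Phi_\tau=1$ on $C$ for $0\le \tau\le\delta$. Write $I(p,q)$ for the closed interval with endpoints $p,q$, in either order, and define
$$(W_tf)(x)=f(\Phi_tx)\prod_{\tau\in(t+\delta\mathbb Z)\cap I(0,t)}\chi(\Phi_\tau x).\tag{4}$$
Property (a) is immediate, and the claim gives (c) with $T=2n+\delta$.

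We have $W_t=U_tM_t$, where $M_t$ is multiplication by $\prod_{j\delta\in I(0,t)}\chi\circ\Phi_{-j\delta}$. Each factor is a bounded multiplier, since it is conjugate to $\chi$ by a Koopman operator. Also, $M_t$ is piecewise constant on $[-T,T]$. This gives the boundedness and continuity statements.

For (b), formula (4) gives
$$(W_tf)(\Phi_rx)=f(\Phi_{t+r}x)\prod_{\tau\in(t+r+\delta\mathbb Z)\cap I(r,t+r)}\chi(\Phi_\tau x).$$
The symmetric difference of $I(r,t+r)$ and $I(0,t+r)$ lies in $[0,r]$, where $\chi(\Phi_\tau x)=1$. So the right side equals $(W_{t+r}f)(x)$. ∎

Let $\mathcal I$ denote the closed subspace of functions in $\mathcal H_0$ that vanish on $\Lambda$. If $\Omega_0$ is non-trapping, then $\mathcal I=\mathcal H_0$.

**Proposition 1 (Solvability).** *Let $k_0$ be localizable and let $C=\overline{\Omega_0\setminus\Lambda}$ be non-trapping. For all $\omega\in\mathbb R$ and $g\in\mathcal I$, there is $f\in\mathcal I$ with $A_0f=i\omega f+g$.*

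*Proof.* If $C$ is empty, then $\mathcal I=\{0\}$. Otherwise, extend $g$ to an element of $\mathcal H$ and set
$$f=-\int_0^\infty e^{-i\omega t}W_tg\,dt\in\mathcal H .$$
By (c), the integral converges and $f$ vanishes on $\Lambda$.

A segment of $\Omega_0$ lies either in $\Lambda$, where the equation is trivial, or in $C$. For a segment $(x,r)$ of $C$ and $0\le h\le r$, property (b) gives
$$f(\Phi_hx)=-e^{i\omega h}\int_h^\infty e^{-i\omega t}(W_tg)(x)\,dt .$$
By (a), the derivative in $h$ is $i\omega f(\Phi_hx)+g(\Phi_hx)$. ∎

#### 4.1.3. Construction of a stationary kernel

Integration of a kernel along trajectories is used in [9] to produce eigenfunction kernels. The following version leaves the function space unchanged.

**Proposition 2 (Equivalent stationary kernel).** *If $k_0$ is localizable and $\Omega_0$ is non-trapping, then $k_0$ is equivalent to a stationary kernel.*

*Proof.* Apply Lemma 2 with $C=\Omega_0$, and define the bounded operator
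$$X:L^2(\mathbb R;\mathcal H)\to\mathcal H_0,\qquad X\xi=\Big(\int_{\mathbb R} W_t\xi(t)\,dt\Big)\Big|_{\Omega_0}.$$
For $f\in\mathcal H$ and $\xi(t)=\delta^{-1}\mathbf 1_{[0,\delta]}(t)U_{-t}f$, property (a) gives $X\xi=f|_{\Omega_0}$. So $X$ is onto, and $a\|u\|^2\le\|X^*u\|^2\le b\|u\|^2$ for some $a,b>0$. Applied to combinations of feature maps, this shows that
$$\tilde k(x,y)=\langle X^*k_0(\cdot,y),X^*k_0(\cdot,x)\rangle$$
satisfies $ak_0\le\tilde k\le bk_0$.

Let $\theta_r\xi=\xi(\cdot-r)$. On a segment $(x,r)$, property (b) gives $(X\xi)(\Phi_rx)=(X\theta_r\xi)(x)$. Equivalently,
$$X^*k_0(\cdot,\Phi_rx)=\theta_r^*X^*k_0(\cdot,x).$$
Since $\theta_r$ is unitary, $\tilde k$ is stationary. ∎

#### 4.1.4. The generator of a stationary kernel

The first lemma is a form of the classical diagonalization of an almost periodic group. The second follows Krein's construction on an interval [10, 12].

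**Lemma 3 (Trapped part).** *If $k_0$ is stationary, then $\mathcal I^\perp$ has an orthonormal basis of eigenfunctions of $A_0$ with imaginary eigenvalues. The kernel of $\mathcal I$ is continuous and stationary.*

*Proof.* The space $\mathcal I^\perp$ is the closed span of the $k_0(\cdot,z)$ with $z\in\Lambda$. By stationarity, $G_tk_0(\cdot,z)=k_0(\cdot,\Phi_tz)$ defines a strongly continuous unitary group on it. The orbits of the feature maps are relatively compact, and by density so are all orbits. A unitary group with relatively compact orbits has an orthonormal basis of eigenvectors [19, §V.2], say $G_te_j=e^{-i\omega_jt}e_j$.

Let $(x,r)$ be a segment of $\Omega_0$. The identity $(G_ru)(\Phi_rx)=u(x)$ holds for $u=k_0(\cdot,z)$, $z\in\Lambda$, by stationarity. It therefore holds for all $u\in\mathcal I^\perp$. Thus $e_j(\Phi_rx)=e^{i\omega_jr}e_j(x)$.

The kernel of $\mathcal I$ is $k_0(x,y)-\sum_je_j(x)\overline{e_j(y)}$, which is stationary. It is continuous because its feature maps are projections of those of $k_0$. ∎

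**Lemma 4 (Symmetric generator).** *Let $\mathcal K$ be the RKHS of a continuous stationary kernel $k$ on $\Omega_0$. There is a closed, densely defined, symmetric operator $S$ on $\mathcal K$ such that, for $f,h\in\mathcal K$,*
$$f\in D(S^*)\ \text{and}\ S^*f=h\iff A_0f=ih .$$

*Proof.* For a segment $(x,r)$ and $w\in C^1_c(0,r)$, put
$$\kappa(x,w)=\int_0^rw(\tau)\,k(\cdot,\Phi_\tau x)\,d\tau,\qquad\text{so that}\quad\langle f,\kappa(x,w)\rangle=\int_0^r\overline{w(\tau)}f(\Phi_\tau x)\,d\tau .$$
A function orthogonal to all these vectors vanishes on the interior of $\Omega_0$, hence everywhere. So their span $\mathcal D$ is dense.

By stationarity, $\langle\kappa(x,w(\cdot-\epsilon)),\kappa(y,v(\cdot-\epsilon))\rangle$ is constant for small $\epsilon$. Differentiating at $\epsilon=0$ gives
$$\langle\kappa(x,w'),\kappa(y,v)\rangle+\langle\kappa(x,w),\kappa(y,v')\rangle=0.\tag{5}$$
If a combination of the $\kappa(x,w)$ vanishes, then by (5) the same combination of the $\kappa(x,w')$ is orthogonal to $\mathcal D$, and so vanishes too. Hence $\kappa(x,w)\mapsto-i\kappa(x,w')$ defines a linear operator on $\mathcal D$. It is symmetric by (5). Let $S$ be its closure.

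The relation $S^*f=h$ means that
$$\int_0^r\overline{w'(\tau)}f(\Phi_\tau x)\,d\tau=-\int_0^r\overline{w(\tau)}\,ih(\Phi_\tau x)\,d\tau$$
for all segments and all $w$. For continuous $f$ and $h$, this is equivalent to $A_0f=ih$. ∎

**Proposition 3 (Complete system of eigenvectors).** *Let $S$ be a closed, densely defined, symmetric operator on a separable Hilbert space. Suppose that $S^*-\omega$ is onto for every real $\omega$. Then there is an orthonormal basis of eigenvectors of $S^*$ with real eigenvalues. These can be chosen outside any given null set.*

*Proof.* Fix $\omega\in\mathbb R$. By the open mapping theorem, each $u$ equals $(S^*-\omega)f$ for some $f$ with $\|f\|\le C_\omega\|u\|$. For $u\in D(S)$ we get $\|u\|^2=\langle(S-\omega)u,f\rangle$, and therefore
$$\|u\|\le C_\omega\|(S-\omega)u\|.\tag{6}$$
In particular, $S$ is injective with closed range.

We use the classical self-adjoint completion of $S^{-1}$. Let $P$ be the orthogonal projection with $\ker P=\operatorname{Ran}S$, and let $R=S^{-1}(I-P)$. This operator is bounded, and $(I-P)R$ is self-adjoint because $S$ is symmetric. Hence
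$$B=(I-P)R+PR+R^*P$$
is bounded and self-adjoint, and $BSu=u$ for $u\in D(S)$.

Let $\mu\ne0$ be real and $\omega=1/\mu$. Then $(B-\mu)Su=-\mu(S-\omega)u$, while (6) gives $\|Su\|\le(1+|\omega|C_\omega)\|(S-\omega)u\|$. So $B-\mu$ is bounded below on $\ker P$.

Theorem A of the appendix provides a self-adjoint $Q=PQP$ and an orthonormal basis with $(B+Q)e_\ell=\mu_\ell e_\ell$. For $u\in D(S)$,
$$\langle u,e_\ell\rangle=\langle(B+Q)Su,e_\ell\rangle=\mu_\ell\langle Su,e_\ell\rangle .$$
Since $D(S)$ is dense, $\mu_\ell\ne0$ and $S^*e_\ell=\mu_\ell^{-1}e_\ell$. To avoid a null set $N$, apply Theorem A with the null set $\{1/\omega:\omega\in N\setminus\{0\}\}$. ∎

#### 4.1.5. Proof of Theorem 1

We begin with part 2. If a spectral representation with bounds $a,b$ exists, the kernel (2) of its initial basis satisfies (1), and it is stationary by Lemma 1.

Conversely, let $\tilde k$ be stationary with $ak_0\le\tilde k\le bk_0$. It is continuous and localizable. Give $\mathcal H_0$ the inner product of $\tilde k$. Lemma 3 provides an orthonormal basis of eigenfunctions for $\mathcal I^\perp$, and allows us to apply Lemma 4 to $\mathcal K=\mathcal I$. By Proposition 1, the operator $S^*-\omega$ is onto for every real $\omega$. Proposition 3 then provides an orthonormal basis of $\mathcal I$ with $A_0\psi_\ell=i\omega_\ell\psi_\ell$, $\omega_\ell\in\mathbb R$.

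The union of the two bases is a Riesz basis for $k_0$ with bounds $a,b$. Lemma 1 extends it to a spectral representation. Taking $a=b=1$ gives the last assertion of part 2.

For part 1, Proposition 2 supplies $\tilde k$. Here $\mathcal I=\mathcal H_0$, so all frequencies come from Proposition 3 and can avoid the given null set. ∎

### 4.2. Tangent dynamics and proof of the classification

Let $\Phi$ be the flow of a smooth vector field $\mathcal M$, and let $k_0$ be a Sobolev kernel of order $s>d/2+2$. The space $H^s$ embeds in $C^{2,\alpha}$ for some $\alpha>0$, and $\Omega_0$ is the closure of its interior. So derivatives of order at most two at $x\in\Omega_0$ are well defined bounded functionals on $\mathcal H_0$, and they depend continuously on $x$ in norm.

Let $q(x,v)$ be the norm of the functional $f\mapsto df_x(v)$. It is nonzero for $v\ne0$. By compactness, $c_1|v|\le q(x,v)\le c_2|v|$ for some $c_1,c_2>0$.

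**Proposition 4 (Bound on stretching).** *If a stationary kernel satisfies $ak_0\le\tilde k\le bk_0$, then on every segment $(x,r)$ of $\Omega_0$,*
$$\|D\Phi_r(x)^{\pm1}\|\le\frac{c_2}{c_1}\sqrt{\frac ba}.\tag{7}$$

*Proof.* Use the inner product of $\tilde k$. Let $\rho(x,v)$ represent the functional $f\mapsto df_x(v)$, and let $\dot\rho(x,v)$ represent $f\mapsto d(\partial_{\mathcal M}f)_x(v)$. Both are continuous in $(x,v)$.

Along a segment, put $(x_t,v_t)=(\Phi_tx,D\Phi_t(x)v)$. Differentiating $df_{x_t}(v_t)=d(f\circ\Phi_t)_x(v)$ shows that $\rho(x_t,v_t)$ has derivative $\dot\rho(x_t,v_t)$. Hence
$$\frac d{dt}\|\rho(x_t,v_t)\|^2=p(x_t,v_t),\qquad p=2\operatorname{Re}\langle\dot\rho,\rho\rangle .$$

Suppose $x$ is an interior point, and take a smooth curve with $\gamma(0)=x$ and $\gamma'(0)=v$. By Taylor's formula, $\rho(x,v)$ is the norm limit of $\epsilon^{-1}\big(\tilde k(\cdot,\gamma(\epsilon))-\tilde k(\cdot,x)\big)$. For small $t$ and $\epsilon$, stationarity shows that the norm of this quotient is unchanged when $\gamma$ is replaced by $\Phi_t\circ\gamma$. Therefore $p(x,v)=0$.

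By continuity, $p$ vanishes over all of $\Omega_0$. So $\|\rho(x_t,v_t)\|$ is constant along every segment. Since $\sqrt a\,q\le\|\rho\|\le\sqrt b\,q$, inequality (7) follows. ∎

*Proof of Theorem 2.* If $k_0$ is equivalent to a stationary kernel, (7) shows that every orbit in $\Lambda$ is neutral. Hence $\Lambda$ is empty. This applies when $k_0$ is stationary and, by Lemma 1, whenever a spectral representation exists. Both equivalences now follow from Theorem 1. ∎

### 4.3. Frequencies and Lyapunov exponents

On a non-trapping ensemble, the frequencies are not invariants of the flow. The frequencies of one representation form a null set, so Theorem 1 gives a second representation that shares none of them. In this setting their moduli therefore cannot be read as Lyapunov exponents in the manner proposed in [1].

Instability appears instead in the bounds of the basis. By Theorem 1, the infimum of $b/a$ over all representations is
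$$\inf\{b:\ k_0\le\tilde k\le bk_0\ \text{for some stationary }\tilde k\}.$$
By (7), this is at least $(c_1/c_2)^2e^{2\lambda r}$ if $\Omega_0$ contains a segment of duration $r$ with finite time Lyapunov exponent $\lambda=r^{-1}\log\|D\Phi_r(x)\|$.

## 5. Application to ensemble forecasts

A non-trapping ensemble can contain most trajectories over any prescribed horizon.

**Corollary 1 (Exact mode expansion for ergodic flows).** *Let $\Phi$ be a smooth flow on a closed $d$-manifold $\Omega$. Let $\nu$ be an ergodic invariant probability measure that is not carried by one orbit. Fix $0<\varepsilon<1$, $L>0$ and $s>d/2$. There are an ensemble $\Omega_0$, a set $G\subset\Omega_0$ with $\nu(G)>1-\varepsilon$, real frequencies $\omega_\ell$ and a Riesz basis $(\psi_\ell)$ of $H^s(\Omega)|_{\Omega_0}$ such that every $f\in H^s(\Omega)$ satisfies*
$$f(\Phi_tx)=\sum_\ell c_\ell(f)\,e^{i\omega_\ell t}\psi_\ell(x),\qquad x\in G,\quad 0\le t\le L .$$
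*Here $c_\ell(f)$ are the coefficients of $f|_{\Omega_0}$ in the basis. The series converges absolutely and uniformly.*

*Proof.* For a compact set $F$, write $F^L=\bigcup_{0\le t\le L}\Phi_{-t}(F)$. If compact sets $F_n$ decrease to $F$, then $F_n^L$ decreases to $F^L$.

By ergodicity, every orbit is $\nu$-null. So a small open ball $O_1$ centered in the support of $\nu$ satisfies $\nu((\overline{O_1})^L)<\varepsilon/2$. The orbits that miss $O_1$ form a compact invariant set, which is null by ergodicity. It has an open neighborhood $O_2$ with $\nu((\overline{O_2})^L)<\varepsilon/2$.

Put $O=O_1\cup O_2$. Let $\Omega_0$ be the closure of $\Omega\setminus\overline O$, and let $G=\Omega\setminus(\overline O)^L$. Every orbit meets $O$, so $\Omega_0$ is a non-trapping ensemble. Moreover $\nu(G)>1-\varepsilon$, and $(x,L)$ is a segment of $\Omega_0$ for each $x\in G$.

Apply Theorem 1 to a Sobolev kernel $k_0$ of order $s$, and evaluate the expansion of $f|_{\Omega_0}$ at $\Phi_tx$. This gives the formula. Finally, (1) and (2) give
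$$\sum_{\ell>n}|c_\ell(f)\psi_\ell(x)|\le\big(b\,k_0(x,x)\big)^{1/2}\Big(\sum_{\ell>n}|c_\ell(f)|^2\Big)^{1/2},$$
which tends to zero uniformly. ∎

## 6. Concluding remarks

For localizable kernels on non-trapping ensembles, the RKHS family always has a spectral representation, and stationarity decides whether it can be orthonormal. For flows without neutral orbits and Sobolev kernels of order greater than $d/2+2$, Theorem 2 settles both questions for every ensemble.

We have not decided the case in which a neutral orbit lies in the closure of $\Omega_0\setminus\Lambda$. Also, the stationary kernel of Proposition 2 is explicit, but the basis comes from a category argument, and we give no algorithm for computing it.

## Appendix A. Diagonalization by a perturbation supported in a subspace

**Theorem A (Constrained diagonalization).** *Let $B$ be a bounded self-adjoint operator on a separable Hilbert space, and let $P$ be an orthogonal projection. Let $Z$ be the set of real $\mu$ for which $B-\mu$ is not bounded below on $\ker P$. Assume that $Z$ is countable. Then, for every $\varepsilon>0$ and every Lebesgue null set $N$, there is a self-adjoint $Q=PQP$ with $\|Q\|<\varepsilon$ such that $B+Q$ has an orthonormal basis of eigenvectors and no eigenvalue in $N\setminus Z$.*

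Step 1 makes the spectrum Lebesgue null. It rounds the spectrum as in the Weyl–von Neumann theorem and uses a category argument of the kind familiar for limit periodic operators [20]. Step 2 is a standard application of spectral averaging (see Howland [21] and Simon–Wolff [22]), which we prove for completeness.

### Step 1

Let $\mathcal Q$ be the real Banach space of bounded self-adjoint operators $Q=PQP$. Fix $\mu_0\notin Z$ and $c>0$ with $\|(B-\mu_0)u\|\ge c\|u\|$ on $\ker P$. Put $J=[\mu_0-c/4,\mu_0+c/4]$. We show that, for each $n$, the set
$$\mathcal Q_{J,n}=\{Q\in\mathcal Q:\ |\sigma(B+Q)\cap J|<1/n\}$$
is open and dense, where $|\cdot|$ denotes Lebesgue measure.

*Openness.* The spectrum of $B+Q'$ lies within distance $\|Q-Q'\|$ of $\sigma(B+Q)$. The closed $\eta$-neighborhoods of this compact set decrease to it as $\eta\downarrow0$, so their measures within $J$ converge to its measure within $J$.

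*Density.* Take any $Q\in\mathcal Q$ and put $B'=B+Q$. Since $B'=B$ on $\ker P$, writing $u=(I-P)u+Pu$ gives
$$\|u\|\le c^{-1}\|(B'-\mu_0)u\|+\big(1+c^{-1}\|B'-\mu_0\|\big)\|Pu\| .$$
Let $E$ be the spectral projection of $B'$ for $[\mu_0-c/2,\mu_0+c/2]$, and let $F$ be its range. For $u\in F$, the first term on the right is at most $\|u\|/2$. Thus $\|Pu\|\ge\gamma\|u\|$ on $F$ for some $\gamma>0$.

It follows that $\Gamma=EP|_F$ satisfies $\Gamma\geq\gamma^2$. The operator $Y=P\Gamma^{-1}E$ then satisfies $EY=E$ and $\|Y\|\le\gamma^{-1}$.

For $\delta>0$, define $D_\delta=\delta\lfloor B'|_F/\delta\rfloor$ by the functional calculus. Its spectrum lies in $\delta\mathbb Z$. Set
$$Q_\delta=Y\,(D_\delta-B'|_F)\,Y^*\in\mathcal Q .$$
Then $\|Q_\delta\|\le\delta/\gamma^2$, and on $F\oplus F^\perp$,
$$B'+Q_\delta=\begin{pmatrix}D_\delta&V\\V^*&B''\end{pmatrix},\qquad\|V\|\le\frac{\delta}{\gamma^2},\qquad\big\|B''-B'|_{F^\perp}\big\|\le\frac{\delta}{\gamma^2}.$$

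Let $\mu\in J$ and $\delta/\gamma^2\le c/8$. The spectrum of $B'|_{F^\perp}$ is at distance at least $c/4$ from $J$, so $\|(B''-\mu)^{-1}\|\le8/c$. The Schur complement
$$D_\delta-\mu-V(B''-\mu)^{-1}V^*$$
is therefore invertible when $\operatorname{dist}(\mu,\delta\mathbb Z)>8\delta^2/(c\gamma^4)$. In that case $B'+Q_\delta-\mu$ is invertible too.

Consequently, $\sigma(B'+Q_\delta)\cap J$ is covered by $O(1/\delta)$ intervals of length $O(\delta^2)$. Letting $\delta\to0$ proves density.

The intervals $J$ do not depend on $Q$, and countably many of them cover $\mathbb R\setminus Z$. By Baire's theorem, there is $Q_0\in\mathcal Q$ with $\|Q_0\|<\varepsilon/2$ such that $B_0=B+Q_0$ has spectrum of measure zero.

### Step 2

Let $\Sigma$ be a Borel null set containing $\sigma(B_0)\cup N$. Choose a compact $K\in\mathcal Q$ with $K\ge0$ and range dense in $\operatorname{Ran}P$. For real $\alpha$, let $E_\alpha$ be the spectral measure of $B_0+\alpha K$. Given a vector $\phi$, define the finite measure
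$$m(\Delta)=\int_{\mathbb R}\|E_\alpha(\Delta)K^{1/2}\phi\|^2\,\frac{d\alpha}{\pi(1+\alpha^2)} .$$

Fix $z$ with $\operatorname{Im}z>0$. For $\operatorname{Im}\alpha\le0$, the imaginary part of $B_0+\alpha K-z$ is at most $-\operatorname{Im}z$. So
$$h(\alpha)=\big\langle(B_0+\alpha K-z)^{-1}K^{1/2}\phi,K^{1/2}\phi\big\rangle$$
is bounded and continuous on the closed lower half-plane, and analytic inside it. Poisson's formula gives
$$\int\frac{dm(\mu)}{\mu-z}=h(-i).$$
Let $u=(B_0-iK-z)^{-1}K^{1/2}\phi$. Taking imaginary parts in $\langle(B_0-iK-z)u,u\rangle=\langle\phi,K^{1/2}u\rangle$ yields $\|K^{1/2}u\|\le\|\phi\|$. Hence $|h(-i)|\le\|\phi\|^2$. With $z=\mu_1+i\eta$, we obtain
$$m([\mu_1-\eta,\mu_1+\eta])\le2\eta\operatorname{Im}\int\frac{dm(\mu)}{\mu-z}\le2\eta\|\phi\|^2 .$$
So $m$ is absolutely continuous, and $m(\Sigma)=0$.

Let $\phi$ run through a countable dense set. It follows that $E_\alpha(\Sigma)P=0$ for almost every $\alpha$. Choose such an $\alpha$ with $\|\alpha K\|<\varepsilon/2$, and put $Q=Q_0+\alpha K$.

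The range of $E_\alpha(\Sigma)$ reduces $B+Q$ and lies in $\ker P$, where $B+Q=B$. The restriction of $B+Q$ to this range therefore has spectrum in $Z$, which means $E_\alpha(\Sigma\setminus Z)=0$. In particular, there is no eigenvalue in $N\setminus Z$.

Since $K$ is compact, Weyl's theorem on the essential spectrum shows that $\sigma(B+Q)\setminus\sigma(B_0)$ is countable. Thus $E_\alpha$ is carried by a countable set, and $B+Q$ has an orthonormal basis of eigenvectors. ∎
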